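\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\bff}{\boldsymbol f}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{\bf Matrix Quantile Factor Model with Unbounded Factors and Arbitrary Independent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
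This paper shows that the quantiles in a matrix quantile factor model with a fixed number of factors can be estimated at a polynomial rate in polynomial time, assuming only independent errors. Loadings and factors may be unbounded, weak or sparse. Every entry may have its own distribution, with no moment, density or scale condition. Accuracy is measured by the coverage error, the average absolute gap between the nominal quantile level and the level attained at each entry. For $p$ matrices of size $p\times p$ with $k$ row factors, the expected error is $O\{(\log p/p)^{1/(2k+2)}\}$. Misspecification adds twice the error of the best model, and censored and binary data are covered. The estimate is a signed weighted median of skeleton (CUR) approximations of the raw data, and it need not have low rank. We also prove two lower bounds. Unless NP $=$ RP, no polynomial-time method that returns a fitted one-factor model attains a polynomial rate. For binary data, a bound on low-degree polynomials gives evidence that the exponent in a polynomial-time oracle inequality must be $O(k^{-1/2})$, although exhaustive search attains the rate $1/p$.
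\end{abstract}

\section{Introduction}

We study a sequence of $T$ matrices of size $p_1\times p_2$ whose entrywise $\tau$-quantiles are generated by a few row and column factors. The model is due to \citet{KLYZ}, who extended the vector model of \citet{CDG}. It restricts a single quantile of each entry and leaves the rest of the distribution free, which makes it attractive for heterogeneous and heavy-tailed data. We ask whether this restriction, together with independence, is enough for an efficient algorithm to estimate the quantiles.

On the statistical side, the existing theory needs considerably more. \citet{KLYZ} obtain the rate $L_{p_1p_2T}^{-1}$, where $L_{p_1p_2T}^2=\min\{p_1p_2,p_1T,p_2T\}$, without error moments. They assume bounded loadings and factors, strong factors, and error densities with a common lower bound. These conditions exclude heavy-tailed factors, series of very different sizes, and discrete responses such as ratings. \citet{Liu} allows weakly dependent errors but keeps all three conditions. \citet{CYC} dispense with moments of both factors and errors, in an elliptical model.

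On the computational side, the rate of \citet{KLYZ} concerns the global minimizer of a nonconvex check loss, and they leave the error of their algorithm as an open problem. Efficient methods with guarantees use a nuclear norm penalty \citep{EvdG,Feng,dOrsi,BCPW} or subgradient descent \citep{SX}. Their bounds depend on the size or incoherence of the signal and on the mass of the errors near zero. \citet{Kelner} complete most entries of a matrix without incoherence, when the noise is small in Frobenius norm. Counting sign patterns gives bounds that are free of all such quantities \citep{SAJ}, but no efficient algorithm.

In this paper, we give a polynomial-time estimator for any fixed number of factors whose coverage error decays polynomially under independence alone (Theorem \ref{main}). To our knowledge, this is the first such guarantee, even for the vector model. The bound is explicit and depends only on the dimensions and the rank. It extends to misspecified models, to censored data and to independently missing entries. The main new ingredient is a deterministic result (Theorem \ref{patch}). Given any data matrix and any low-rank matrix, the cells can be covered by large weighted rectangles so that, on most cells, a skeleton approximation of the data lies on the same side of the observation as the low-rank matrix.

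Our estimator returns quantiles rather than loadings, and its rate deteriorates with the rank. We show that the first feature is unavoidable unless NP $=$ RP (Theorem \ref{np}). For binary data we give low-degree evidence that the second is unavoidable too (Theorem \ref{low}). When the conditions of \citet{KLYZ} hold, their rate for the global minimizer is faster than ours.

Several tools are borrowed. Skeleton approximations come from \citet{GTZ}, and Lemma \ref{sampling} is a form of the sampling lemma of \citet{GW}. The skeletons are combined by defensive forecasting \citep{VTS}; see \citet{Gupta} for a related method for quantiles. The matrix potential follows \citet{HKS} and \citet{FRS}. The oracle factor 2 parallels that of \citet{BKM} in density estimation. Theorem \ref{low} adapts the moment matching and polynomial lifting that \citet{DK} used for halfspaces.

Section \ref{MM} describes the model and the algorithm. Section \ref{MR} states the main result, and Section \ref{SD} the decomposition behind it. Section \ref{CL} treats computational limits, and Section \ref{CD} lists open problems. All proofs are in the supplementary material at the end.

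\section{Model and Methodology}\label{MM}

Write $e=(i,j,t)$ for a cell and $n=p_1p_2T$ for the number of cells. The observations $X_e$ lie in a known interval $[a,b]$ with $-\infty\le a<b\le\infty$. Infinite observations are allowed, as a device for coding missing entries. For real $x$, let $[x]=\min\{\max(x,a),b\}$. Given $\tau\in(0,1)$, the model is
\begin{equation}\label{model}
P(X_e<[\Theta_e])\le\tau\le P(X_e\le[\Theta_e]),\qquad
\Theta_{ijt}=\mathbf r_i'\boldsymbol F_t\mathbf c_j,
\end{equation}
where $\mathbf r_i\in\mathbb R^{k_1}$, $\mathbf c_j\in\mathbb R^{k_2}$ and $\boldsymbol F_t\in\mathbb R^{k_1\times k_2}$ are unrestricted. Let $\cM(k_1,k_2)$ be the set of all such arrays $\Theta$. Probabilities are conditional on the factors and on any other common shocks.

With $a=-\infty$ and $b=\infty$, (\ref{model}) is the model of \citet{KLYZ}. A finite endpoint gives its censored version. For data in $\{-1,1\}$, take $[a,b]=[-1,1]$. Since $\Theta$ can be rescaled, the quantile of $X_e$ may then be $\sign(\Theta_e)$.

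The \emph{coverage error} of an array $Q$ with entries in $[a,b]$ is
\begin{equation}\label{loss}
\cL(Q)=\frac1n\sum_e\ell_e(Q_e),\qquad
\ell_e(q)=\{P(X_e<q)-\tau\}_++\{\tau-P(X_e\le q)\}_+ .
\end{equation}
For a continuous law, $\ell_e(q)=|P(X_e\le q)-\tau|$, so errors at different cells cannot cancel. In general $\ell_e(q)=0$ exactly when $q$ is a $\tau$-quantile of $X_e$. If the data are uncensored and $X_e-\Theta_e$ has density at least $\underline f$ on $[-c,c]$, then $\ell_e(q)\ge\underline f\min(|q-\Theta_e|,c)$. Thus $\cL$ also controls the error in the common component wherever the data are informative about it.

The unconstrained check loss is not suitable in this generality. Let $\tau=1/2$ and $k_1=k_2=1$. Let $X_e=1$ except at one cell $e_0=(i_0,j_0,t_0)$, where $X_{e_0}=\pm M$ with equal probabilities. The array that fits only $e_0$ has total absolute residual $n-1$. A minimizer $\hat\Theta$ therefore has $|\hat\Theta_{e_0}|\ge M-n$ and all other entries bounded by $n$. But $\hat\Theta_{ijt}\hat\Theta_{e_0}=\hat\Theta_{ij_0t_0}\hat\Theta_{i_0jt}$. For large $M$, the fit is near zero and has loss $1/2$ whenever $i\ne i_0$ and $(j,t)\ne(j_0,t_0)$.

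Our method works on an unfolding of the array into a matrix. The three unfoldings have sizes $p_1\times p_2T$, $p_2\times p_1T$ and $T\times p_1p_2$. For $\Theta\in\cM(k_1,k_2)$ their ranks are at most $k_1$, $k_2$ and $k_1k_2$. Choose one, and let $N$ be its shorter side.

For a matrix $\bX$ and a pair $h=(I,J)$ of a row set and a column set, the \emph{skeleton} is
\[
\bS^h=\bX_{\cdot J}\,\bX_{IJ}^{+}\,\bX_{I\cdot},
\]
where $+$ is the Moore--Penrose inverse. Infinite entries are replaced by zero in this formula, and $\bS^h=0$ if $I$ or $J$ is empty. If $\bX$ is $N_1\times N_2$ and $e=(u,v)$ is one of its cells, let $\bH_e$ be the symmetric matrix of order $N_1+N_2$ with ones at $(u,N_1+v)$ and $(N_1+v,u)$ and zeros elsewhere.

\begin{algorithm}[H]
\caption{Signed weighted median of skeletons}\label{alg}
{\bf Input:} An unfolding, the level $\tau$, a rank bound $K\ge1$, and a tile size $m\le N$\\
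{\bf Output:} Estimated quantiles $\hat Q_e$

\smallskip
Step I: cut the unfolding into tiles whose sides lie between $m$ and $2m-1$. Treat each tile $\bX$, of size $N_1\times N_2$, separately. Put $\Lambda=4K\log(2m)$, $\bar N=\max(N_1,N_2)$ and $\eta=\min\{1/2,(\Lambda/\bar N)^{1/2}\}$.

\smallskip
Step II: split the rows into two sets and the columns into two sets by independent fair coins. Run Steps III to V on each of the four blocks $A\times B$.

\smallskip
Step III: for every $h=(I,J)$ with $I\subset A^c$, $J\subset B^c$ and $|I|,|J|\le K$, compute $\bS^h$ and set $\bY_h=0$.

\smallskip
Step IV: at the next cell $e\in A\times B$ in a fixed order, compute $w_h=\tr(\bH_e\exp\bY_h)$. Find $q$ among the values $[S_e^h]$, and $\zeta\in[-1,1]$, such that
\begin{equation}\label{balance}
\sum_hw_hs_h=0,\qquad
s_h=\begin{cases}\sign(q-[S_e^h]),&q\ne[S_e^h],\\ \zeta,&q=[S_e^h].\end{cases}
\end{equation}
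Set $\hat Q_e=q$.

\smallskip
Step V: read $X_e$. Put $\psi=\one\{X_e\le q\}-\tau$ if $\zeta\ge0$, and $\psi=\one\{X_e<q\}-\tau$ otherwise. Add $\eta s_h\psi\bH_e-\eta^2\bH_e^2$ to each $\bY_h$. Return to Step IV until the block is finished.
\end{algorithm}

The weights $w_h$ may be negative, but (\ref{balance}) always has a solution. The sum is affine in $\zeta$, and its value at $(q,1)$ equals its value at $(q',-1)$, where $q'$ is the next larger candidate. It therefore moves continuously from $-\sum_hw_h$ to $\sum_hw_h$, and a zero is found by sorting. Note also that $\hat Q_e$ does not use $X_e$, so it is an out-of-sample quantile for that entry.

\section{Estimation of the Quantiles}\label{MR}

We need one assumption.

\begin{assumption}\label{ass}
The observations $X_e$ are independent.
\end{assumption}

As probabilities are conditional on common shocks, this is the conditional independence assumed by \citet{CDG} and \citet{KLYZ}. Volatility may follow any pattern over rows, columns and time, provided we condition on it. The following theorem does not require (\ref{model}) to hold.

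\begin{theorem}\label{main}
Under Assumption \ref{ass}, for every $1\le k\le K$ and every real array $\Theta$ whose chosen unfolding has rank at most $k$, Algorithm \ref{alg} satisfies
\[
\E\,\cL(\hat Q)\le2\cL([\Theta])+\Delta_k,\qquad
\Delta_k=64\left\{\frac{4K\log(2m)}{m}\right\}^{1/(2k+2)}.
\]
With the matrix exponentials replaced by Taylor polynomials, the same bound holds and the algorithm uses $n(2m)^{O(K)}$ arithmetic operations and comparisons.
\end{theorem}

Under (\ref{model}) the first term vanishes. Fix $K$ and take $m=N$. If $p_1=p_2=T=p$, the rate is $(\log p/p)^{1/(2k+2)}$ with $k=\min(k_1,k_2)$. Flattening each matrix into a vector corresponds to the third unfolding and would give $k=k_1k_2$. The exponent involves the true rank rather than $K$, so the rank need not be estimated.

For general dimensions, the unfolding along the longest mode has $N\ge L_{p_1p_2T}$. With $K\ge k_1k_2$ fixed, the estimator is therefore uniformly consistent whenever $L_{p_1p_2T}\to\infty$. Smaller tiles reduce the cost. Once $N$ exceeds a polynomial in $1/\epsilon$, error $\epsilon$ is reached in $n$ times a polynomial in $1/\epsilon$ operations. These polynomials are large, and we make no claim of practical efficiency.

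The next corollary concerns imputation and the estimation of whole distributions.

\begin{corollary}\label{cor}
Suppose Assumption \ref{ass} holds, and let $1\le k\le K$.
\begin{enumerate}
\item Let (\ref{model}) hold with unfolding rank at most $k$. Suppose that cell $e$ is observed with unknown probability $\pi_e$, independently of the other cells and of the data. Fill each missing cell independently with $a$ or $b$, with probabilities $\tau$ and $1-\tau$. Then
\[
\frac1n\sum_e\pi_e\,\E\,\ell_e(\hat Q_e)\le\Delta_k .
\]
\item Let (\ref{model}) hold with unfolding rank at most $k$ at every level $\tau_l=(l-1/2)/n$, $1\le l\le n$, with loadings and factors that may change with $l$. Put $\hat G_e(x)=n^{-1}\sum_l\one\{\hat Q_e(\tau_l)\le x\}$. Then
\[
\frac1n\sum_e\E\sup_x|\hat G_e(x)-P(X_e\le x)|^2\le2\Delta_k+\frac1n .
\]
\end{enumerate}
\end{corollary}

\section{Skeleton Decomposition}\label{SD}

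A single skeleton uses a few noisy rows and columns and is usually a poor estimate. We now explain why the family of all skeletons suffices. Define
\[
\chi(\theta,q;x)=\one\{\theta\le x<q\ \text{ or }\ q<x\le\theta\},
\]
which indicates that the observation $x$ separates the fit $q$ from the target $\theta$.

\begin{theorem}\label{patch}
Let $\bX$ and $\Theta$ be real $N_1\times N_2$ matrices with $\operatorname{rank}\Theta\le k$, where $k\ge1$. Let $k/N_2\le\varepsilon\le1$ and $\Gamma=(3/\varepsilon)^k$. Let the row set $A$ and the column set $B$ be chosen by independent fair coins. For the pairs $h=(I,J)$ with $I\subset A^c$, $J\subset B^c$ and $|I|,|J|\le k$, there are nonnegative vectors $\alpha^h\in\mathbb R^A$ and $\beta^h\in\mathbb R^B$, which depend on $\bX$ only through its entries outside $A\times B$, such that
\begin{align}
&\sum_h\alpha^h_u\beta^h_v=1\quad\text{for all }(u,v)\in A\times B,\label{p1}\\
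&\sum_h\|\alpha^h\|_2\|\beta^h\|_2\le\Gamma(N_1N_2)^{1/2},\label{p2}\\
&\E_{A,B}\sum_{(u,v)\in A\times B}\sum_h\alpha_u^h\beta_v^h\,
\chi(\Theta_{uv},S^h_{uv};X_{uv})\le2\varepsilon N_1N_2+k\Gamma N_2.\label{p3}
\end{align}
\end{theorem}

By (\ref{p1}), the weighted rectangles cover every cell exactly once. By (\ref{p2}), they are large, with sides that behave like a fraction $1/\Gamma$ of the whole. By (\ref{p3}), each skeleton is rarely separated from $\Theta$ on its own rectangle. No relation between $\bX$ and $\Theta$ is assumed, and no norm or condition number appears.

The rectangles depend on the unknown $\Theta$, but Algorithm \ref{alg} does not have to find them. For every skeleton it keeps the matrix of scores $s_h\psi$ small in operator norm. This lets it compete with that skeleton on all rectangles at once.

\section{Computational Limits}\label{CL}

\subsection{Exhaustive Search}

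We first record what is possible without a limit on computation. The following benchmark is an application of known methods: minimum distance estimation \citep{Yat,Baraud}, regression depth \citep{RH} and the counting of sign patterns.

\begin{proposition}\label{bench}
Under Assumption \ref{ass}, there are an estimator $\check\Theta\in\cM(k_1,k_2)$ and a universal constant $C$ such that
\[
\E\,\cL([\check\Theta])\le3\inf_{\Theta\in\cM(k_1,k_2)}\cL([\Theta])
+C\left(\frac{p_1k_1+p_2k_2+Tk_1k_2}{n}\right)^{1/2}.
\]
\end{proposition}

For fixed factor numbers the last term has order $L_{p_1p_2T}^{-1}$. The estimator is defined by a search over exponentially many sign patterns. On tiles small enough to search in polynomial time, its bound decays only logarithmically.

\subsection{Estimates within the Model}

Iterative check-loss algorithms return loadings and factors. Already for one factor, no efficient method of this form can match Theorem \ref{main} unless NP $=$ RP.

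\begin{theorem}\label{np}
Let $\tau=1/2$, $a=-\infty$, $b=\infty$, $p_1=p_2=T=p$ and $k_1=k_2=1$. Suppose that a randomized polynomial-time algorithm maps rational data to a rational array $\hat\Theta\in\cM(1,1)$. Suppose that for some $C,c>0$ it satisfies $\E\,\cL(\hat\Theta)\le Cp^{-c}$ whenever Assumption \ref{ass} and (\ref{model}) hold. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\subsection{Dependence on the Number of Factors}

We next consider estimators with unrestricted output and binary data. We construct a testing problem on which polynomials of low degree fail, and show that an estimator with a good exponent would solve it.

\begin{theorem}\label{low}
Let $\tau=1/2$, $[a,b]=[-1,1]$ and $p_1=p_2=T=p$. Fix an integer $r\ge8$ and $\kappa\ge1$, and put $k=15r^2$ and $k^*=\binom{k+2r+1}{2r+1}$. Let $P_0$ be uniform on $\{-1,1\}^n$. For all large $p$ there is a law $P_1$ on $\{-1,1\}^n$ with the following properties.
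\begin{enumerate}
\item Every polynomial $f$ of degree at most $p^{1/r}$ satisfies
\[
|\E_{P_1}f-\E_{P_0}f|\le p^{-1/2}(\operatorname{Var}_{P_0}f)^{1/2}.
\]
\item Suppose that an estimator satisfies one of the following bounds, uniformly over arrays of independent $\{-1,1\}$-valued entries:
\begin{enumerate}
\item $\E\,\cL(\hat Q)\le\kappa\inf_{\Theta\in\cM(k,k)}\cL([\Theta])+o(p^{-7/r})$;
\item $\E\,\cL(\hat Q)=o(p^{-7/r})$ whenever (\ref{model}) holds with $k_1=k_2=k^*$.
\end{enumerate}
Then one call to the estimator and $O(n)$ further operations give a test of $P_0$ against $P_1$ with size $o(1)$ and power at least $0.9$.
\end{enumerate}
\end{theorem}

Failure of low-degree polynomials is widely used as evidence of computational hardness \citep{KWB}. It is not a proof of hardness, and the general conjecture linking the two has counterexamples \citep{Mao}. If this particular testing problem is hard, then the best polynomial-time exponent in an oracle inequality with $k$ row and column factors lies between $1/(2k+2)$ and $O(k^{-1/2})$. By case (b), the exponent then tends to zero with the rank even for correctly specified binary models. In contrast, Proposition \ref{bench} gives exponent one for every fixed rank.

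\section{Conclusion and Discussion}\label{CD}

With a fixed number of factors and independent errors, the quantile restriction alone permits a polynomial coverage rate in polynomial time. Three questions remain. First, Theorem \ref{low} uses binary data in the censored model. We do not know whether the uncensored model admits a polynomial-time exponent that is free of the rank. Second, there is a gap between the exponents $1/(2k+2)$ and $O(k^{-1/2})$. Third, a practical version of Algorithm \ref{alg} would have to use far fewer skeletons, and we have not studied one numerically.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{patch}}

We use two facts about $\chi$. For real $x$, the set $\{q:\chi(\theta,q;x)=0\}$ is $(-\infty,x]$, $[x,\infty)$ or $\{x\}$, according as $\theta<x$, $\theta>x$ or $\theta=x$. Also,
\begin{equation}\label{tri}
\chi(\theta,q;x)\le\chi(\theta,q';x)+\chi(q',q;x).
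\end{equation}
Indeed, if $\theta\le x<q$, then either $\theta\le x<q'$ or $q'\le x<q$. The other case is symmetric.

\begin{lemma}\label{sampling}
Let $\bff_l\in\mathbb R^k$ and $x_l\in\mathbb R$ for $l$ in a finite set, and let $\bxi_0\in\mathbb R^k$. Say that $\bxi$ violates $l$ if $\chi(\bff_l'\bxi_0,\bff_l'\bxi;x_l)=1$. For a set $J$, let $\Phi_J$ have rows $\bff_l'$, $l\in J$, and put $\bxi_J=\Phi_J^+x_J$, with $\bxi_\emptyset=0$. Each set $U$ has a subset $J(U)$ of size at most $k$, determined by $(\bff_l,x_l,\bff_l'\bxi_0)_{l\in U}$, such that the following holds. If the indices are independently held out with probability $1/2$, and each remaining $l$ is independently put in $U$ with probability $\pi_l$, then
\[
\E\sum_{l\text{ held out}}\pi_l\,\one\{\bxi_{J(U)}\text{ violates }l\}\le k .
\]
\end{lemma}

\begin{proof}
The vectors that violate no $l\in U$ form a closed polyhedron containing $\bxi_0$. Let $\bxi(U)$ be its point of least Euclidean norm. The Karush--Kuhn--Tucker conditions are necessary and sufficient here. They say that $\bxi(U)=\sum_{l\in U}\mu_l\bff_l$, where $\mu_l=0$ unless $\bff_l'\bxi(U)=x_l$, and where the multipliers of inequalities have prescribed signs.

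Let $J(U)$ be a smallest support of such a representation, with ties broken by a fixed order. The vectors $\bff_l$, $l\in J(U)$, are linearly independent. Otherwise we could move the multipliers along a linear relation until the first one vanished. Thus $|J(U)|\le k$. Since $\bxi(U)$ lies in the span of these vectors and solves their equations, $\bxi(U)=\bxi_{J(U)}$.

For $l\in U\setminus J(U)$, the same multipliers show that $\bxi(U\setminus\{l\})=\bxi(U)$, which does not violate $l$. The set $U\setminus\{l\}$ is independent of the status of $l$. Hence
\begin{align*}
\pi_lP\{l\text{ held out},\ \bxi(U)\text{ violates }l\}
&=\tfrac12\pi_lP\{\bxi(U\setminus\{l\})\text{ violates }l\}\\
&=P\{l\in U,\ \bxi(U\setminus\{l\})\text{ violates }l\}\le P\{l\in J(U)\}.
\end{align*}
Summing over $l$ proves the lemma.
\end{proof}

We apply the lemma twice, first to replace the unknown row vectors of $\Theta$ by data and then to replace the column vectors. Put $\lambda=k/\varepsilon\ge k$. For nonnegative numbers $\pi_l$ with sum at most $\lambda$,
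\begin{equation}\label{count}
\sum_{|J|\le k}\prod_{l\in J}\pi_l\le\sum_{j=0}^k\frac{\lambda^j}{j!}
\le\Big(\frac\lambda k\Big)^k\sum_{j=0}^k\frac{k^j}{j!}\le\Gamma .
\end{equation}

\emph{Step 1: choosing columns.} Write $\Theta_{uv}=\bff_v'\boldsymbol l_u$ with vectors in $\mathbb R^k$. Let $U$ contain each column of $B^c$ independently with probability $\rho=\lambda/N_2\le1$. For every row $u$, including those outside $A$, apply Lemma \ref{sampling} to $(\bff_v,X_{uv})_v$ with $\bxi_0=\boldsymbol l_u$. Call the resulting set $J_u(U)$, and define
\[
\alpha_u^J=P\{J_u(U)=J\mid B\},\qquad
\Theta^J_{uv}=\bX_{uJ}\,\boldsymbol g_v^J,\qquad \boldsymbol g_v^J=(\Phi_J^+)'\bff_v .
\]
Here $\Theta^J_{uv}$ is the fitted value $\bff_v'\bxi_J$ for row $u$. We have $\sum_J\alpha_u^J=1$ and $\alpha_u^J\le\rho^{|J|}$. These weights involve only the columns $B^c$ of $\bX$, and they do not depend on $A$. The lemma gives
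\begin{equation}\label{s1}
\E_B\sum_{u}\sum_{v\in B}\sum_J\alpha_u^J\,\chi(\Theta_{uv},\Theta^J_{uv};X_{uv})
\le\frac{kN_1}{\rho}=\varepsilon N_1N_2 .
\end{equation}

\emph{Step 2: choosing rows.} Fix $B$ and $J$, and put
\[
\sigma_J=\sum_{u=1}^{N_1}\alpha_u^J+\lambda\rho^{|J|},\qquad
\pi_u=\lambda\alpha_u^J/\sigma_J .
\]
Then $\pi_u\le1$ and $\sum_u\pi_u\le\lambda$. By (\ref{count}), $\sum_J\sigma_J\le N_1+\lambda\Gamma$. Let $U'$ contain each row $u\in A^c$ independently with probability $\pi_u$.

For $v\in B$, apply Lemma \ref{sampling} in dimension $|J|$ to $(\bX_{uJ}',X_{uv})_u$ with $\bxi_0=\boldsymbol g_v^J$. The fitted value at row $u$ from a set $I$ is $\bX_{uJ}\bX_{IJ}^+\bX_{Iv}=S^{(I,J)}_{uv}$. Call the resulting set $I_v(U')$, which is empty if $J$ is empty, and define
\[
\beta_v^{(I,J)}=P\{I_v(U')=I\mid A,B\}.
\]
Then $\sum_I\beta_v^{(I,J)}=1$ and $\beta_v^{(I,J)}\le\prod_{u\in I}\pi_u$. These weights involve only the rows $A^c$ and the columns $B^c$ of $\bX$. As the $\pi_u$ do not depend on $A$, the lemma gives
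\begin{equation}\label{s2}
\E_A\sum_{u\in A}\alpha_u^J\sum_I\beta_v^{(I,J)}\chi(\Theta^J_{uv},S^{(I,J)}_{uv};X_{uv})
\le\frac{k\sigma_J}{\lambda}=\varepsilon\sigma_J .
\end{equation}

\emph{Step 3: conclusion.} Let $\alpha^{(I,J)}$ be the restriction of $\alpha^J$ to $A$. Then (\ref{p1}) holds. The sum of (\ref{s2}) over $J$ and $v\in B$ is at most $\varepsilon N_1N_2+k\Gamma N_2$. Together with (\ref{s1}) and (\ref{tri}), this proves (\ref{p3}). Finally, the Cauchy--Schwarz inequality and (\ref{count}) give
\[
\sum_J\|\alpha^J\|_2\le\sum_J\Big(\rho^{|J|}\sum_u\alpha_u^J\Big)^{1/2}\le(\Gamma N_1)^{1/2}.
\]
In the same way, $\sum_I\|\beta^{(I,J)}\|_2\le(\Gamma N_2)^{1/2}$ for each $J$. This proves (\ref{p2}). \qed

\section{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

\begin{lemma}\label{compare}
\begin{enumerate}
\item Let $q,c\in[a,b]$ and $\zeta\in[-1,1]$ be fixed. Let $s=\sign(q-c)$ if $q\ne c$ and $s=\zeta$ otherwise, and define $\psi$ as in Step V. Then $\ell_e(q)\le s\,\E\psi+2\ell_e(c)$.
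\item For real $\theta$ and $q$, $\ell_e([q])\le\ell_e([\theta])+\E\,\chi(\theta,q;X_e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, suppose that $q>c$ and put $d=P(X_e<q)-\tau$, so that $\E\psi\ge d$. If $d\ge0$, then $\ell_e(q)=d$. If $d<0$, then $\ell_e(q)\le|d|\le\ell_e(c)$, and hence $d+2\ell_e(c)\ge\ell_e(q)$. The case $q<c$ is symmetric. If $q=c$, the choice between the two forms of $\psi$ ensures that $\zeta\,\E\psi\ge-\ell_e(q)$.

For part 2, suppose that $[q]>[\theta]$. By (\ref{loss}), $\ell_e([q])\le\ell_e([\theta])+P([\theta]\le X_e<[q])$. Since $[\theta]<b$ and $[q]>a$, we have $\theta\le[\theta]$ and $[q]\le q$. So the event implies $\theta\le X_e<q$. The case $[q]<[\theta]$ is symmetric, and equality is trivial.
\end{proof}

\begin{lemma}\label{potential}
Suppose that $\Lambda\le\bar N/4$. For a block $A\times B$, let $\bZ_h$ be the matrix whose entry at $e$ is the value of $s_h\psi$ at that cell. For all data, $\max_h\|\bZ_h\|_{\rm op}\le2(\Lambda\bar N)^{1/2}$. This remains true if at each cell the weights $w_h$ are computed with total absolute error at most $1/(N_1N_2)$.
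\end{lemma}

\begin{proof}
The eigenvalues of $\bH_e$ lie in $\{0,1,-1\}$, and $\exp(x-x^2)\le1+x$ for $|x|\le1/2$. Hence $\exp(\eta z\bH_e-\eta^2\bH_e^2)\preceq\mathbb I+\eta z\bH_e$ for $|z|\le1$. The Golden--Thompson inequality states that $\tr\exp(\bY+\bY')\le\tr(\exp\bY\exp\bY')$ for any two symmetric matrices $\bY$ and $\bY'$. So one update increases $\sum_h\tr\exp\bY_h$ by at most $\eta\psi\sum_hw_hs_h$. This is zero by (\ref{balance}), and at most $1/(N_1N_2)$ with approximate weights.

There are at most $(2m)^{2K}$ pairs $h$. At the end of the block, therefore,
\[
\sum_h\tr\exp\bY_h\le(2m)^{2K}(4m-2)+1\le\exp\Lambda .
\]
The matrix $\sum_e\bH_e^2$ is diagonal with entries at most $\bar N$. The largest eigenvalue of $\sum_e(\bZ_h)_e\bH_e$ is $\|\bZ_h\|_{\rm op}$. It follows that $\eta\|\bZ_h\|_{\rm op}-\eta^2\bar N\le\Lambda$, and here $\eta=(\Lambda/\bar N)^{1/2}$.
\end{proof}

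\begin{proof}[Proof of Theorem \ref{main}]
It suffices to treat one tile, on which $\Theta$ still has rank at most $k$. Put $\delta=(\Lambda/m)^{1/2}$ and $\varepsilon=3\delta^{1/(k+1)}$. If $\varepsilon>1$, the bound is trivial. Otherwise $\delta\le1/9$ and $k/m\le\delta^2\le\varepsilon$, so Theorem \ref{patch} and Lemma \ref{potential} apply. Note that $\Gamma\delta=\delta^{1/(k+1)}$.

Consider one block $A\times B$. Apply Theorem \ref{patch} to the data with infinite entries replaced by zero. An infinite observation has $\chi=0$, so (\ref{p3}) also holds for the original data. Write $\omega_e^h=\alpha_u^h\beta_v^h$ for $e=(u,v)$.

Condition on the split. The quantities $\omega^h_e$ and $S^h_e$ depend only on entries outside the block. The pair $(q,\zeta)$ chosen at $e$ depends in addition only on earlier entries of the block. Jointly they are independent of $X_e$. By (\ref{p1}) and both parts of Lemma \ref{compare}, with $c=[S_e^h]$,
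\begin{align*}
\E\sum_{e\in A\times B}\ell_e(\hat Q_e)
\le{}&\E\sum_h(\alpha^h)'\bZ_h\beta^h+2\,\E\sum_{e\in A\times B}\ell_e([\Theta_e])\\
&+2\,\E\sum_{e\in A\times B}\sum_h\omega_e^h\,\chi(\Theta_e,S_e^h;X_e).
\end{align*}
By (\ref{p2}) and Lemma \ref{potential}, the first term is at most
\[
2\Gamma(N_1N_2\Lambda\bar N)^{1/2}\le2\Gamma\delta N_1N_2 .
\]
For the last term, apply (\ref{p3}) to each realization of the data. Since $k/N_1\le\delta$, this term is at most $(4\varepsilon+2\Gamma\delta)N_1N_2$.

Each of the four blocks has the distribution required by Theorem \ref{patch}, and together they partition the tile. Adding their bounds and dividing by $N_1N_2$ leaves the remainder
\[
16(\varepsilon+\Gamma\delta)=64\,\delta^{1/(k+1)}=\Delta_k .
\]

It remains to count operations. A block has at most $(2m)^{2K}$ skeletons, and a pseudoinverse is obtained exactly from a rank factorization. Throughout the algorithm, $\|\bY_h\|_{\rm op}\le(\eta+\eta^2)\bar N\le2m$. A Taylor polynomial of degree $O(m+\Lambda)$ therefore gives the accuracy allowed in Lemma \ref{potential}. Each cell costs $(2m)^{O(K)}$ operations.
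\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In part 1 the filled entries are independent. By (\ref{loss}), their loss functions are $\pi_e\ell_e$. Apply Theorem \ref{main}.

For part 2, let $\ell_{e,l}$ be the loss of $\hat Q_e(\tau_l)$ at level $\tau_l$. Fix $x$, put $y=P(X_e\le x)$, and suppose that $\hat G_e(x)=j/n>y$. Each of the $j$ levels with $\hat Q_e(\tau_l)\le x$ has $\ell_{e,l}\ge(\tau_l-y)_+$. Hence
\[
\frac1n\sum_l\ell_{e,l}\ge\frac1n\sum_{l\le j}(\tau_l-y)_+
\ge\int_0^{j/n}(s-y)_+\,ds-\frac1{2n}=\frac{(j/n-y)^2}{2}-\frac1{2n}.
\]
If $j/n<y$, the other $n-j$ levels have $\ell_{e,l}\ge(y-\tau_l)_+$, and the same bound follows. Take the supremum over $x$, average over $e$, and apply Theorem \ref{main} at each level.
\end{proof}

\section{Proofs of Proposition \ref{bench} and Theorem \ref{np}}

\begin{proof}[Proof of Proposition \ref{bench}]
For $Q=[\Theta]$ and $\tilde Q=[\tilde\Theta]$ with $\Theta,\tilde\Theta\in\cM(k_1,k_2)$, define
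\[
D(Q,\tilde Q)=\frac1n\sum_e\Big(\one\{Q_e>\tilde Q_e\}(\one\{X_e<Q_e\}-\tau)
+\one\{Q_e<\tilde Q_e\}(\tau-\one\{X_e\le Q_e\})\Big).
\]
Part 1 of Lemma \ref{compare}, with $\zeta=-\sign(Q_e-\tilde Q_e)$, and (\ref{loss}) give
\[
\cL(Q)-2\cL(\tilde Q)\le\E D(Q,\tilde Q)\le\cL(Q).
\]
Let $\check Q=[\check\Theta]$ minimize $\max_{\tilde Q}D(Q,\tilde Q)$, which takes finitely many values. Put $Z=\sup|D-\E D|$. For every $Q$ in the model,
\[
\cL(\check Q)\le2\cL(Q)+Z+D(\check Q,Q)
\le2\cL(Q)+Z+\max_{\tilde Q}D(Q,\tilde Q)\le3\cL(Q)+2Z .
\]

Let $d=p_1k_1+p_2k_2+Tk_1k_2$. A summand of $D$ is a linear combination of four indicators. Given $X_e$, these are determined by the signs of $\Theta_e-\tilde\Theta_e$, $\Theta_e-X_e$, $\Theta_e-a$, $\Theta_e-b$, $\tilde\Theta_e-a$ and $\tilde\Theta_e-b$. Omitting infinite ones, these are polynomials of degree at most three in $2d$ parameters. Any $s\ge v$ such polynomials in $v$ variables have at most $(Cs/v)^v$ sign patterns \citep{GJ}. So the four classes of indicators have VC dimension $O(d)$. Symmetrization and Dudley's entropy bound, which require only independence, give $\E Z\le C(d/n)^{1/2}$.
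\end{proof}

\begin{proof}[Proof of Theorem \ref{np}]
\citet{GS} proved that the following problem is NP-complete: given a rational $s_1\times s_2$ matrix $M$ and a rational $\lambda\ge0$, decide whether some matrix of rank at most one is within $\lambda$ of $M$ in every entry.

Take a multiple $p$ of $s_1s_2$, polynomial in $s_1s_2$, with $Cp^{-c}\le1/(8s_1s_2)$. Divide the rows into $s_1$ equal groups and the columns into $s_2$ equal groups. For $i$ in group $u$ and $j$ in group $v$, let $X_{ijt}=M_{uv}\pm\lambda$ with independent fair signs. The loss at this cell is zero if $|q-M_{uv}|\le\lambda$ and is $1/2$ otherwise.

Run the algorithm. Select uniformly one row from each row group, one column from each column group, and one time. The selected entries of $\hat\Theta$ form a matrix of rank at most one. Accept if it is within $\lambda$ of $M$ in every entry. A no-instance is never accepted. For a yes-instance, (\ref{model}) holds, and the expected number of failing entries is $2s_1s_2\E\,\cL(\hat\Theta)\le1/4$. The problem therefore lies in RP.
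\end{proof}

\section{Proof of Theorem \ref{low}}

Put $\delta=p^{-1/r}$, $w=\delta^3$, $\gamma=\delta^4$, $d=5r^2$ and $\varrho=640\kappa$. Constants may depend on $r$ and $\kappa$. Regard the row, column and time indices as three disjoint modes, and a cell as a set with one index from each mode. Write $\circ$ for the entrywise product.

\emph{Step 1: vectors in general position.} We claim that for large $p$ there are $x_v\in[-1,1]^d$, one for each index, with the following property. For any two modes, any set of at most $r$ pairs $(u,v)$ from these modes, and any coefficients with $\max|c_{uv}|=1$,
\begin{equation}\label{gp}
\Big\|\sum c_{uv}\,x_u\circ x_v\Big\|_\infty\ge\delta .
\end{equation}
Draw all coordinates independently and uniformly, and fix coefficients with $|c_{u_0v_0}|=1$. Coordinate $l$ of the sum is $\sum_ux_{ul}\sum_vc_{uv}x_{vl}$. The inner sum for $u_0$ has modulus at most $(2\delta)^{1/2}$ with probability at most $(2\delta)^{1/2}$. Outside this event, integration over $x_{u_0l}$ shows that the whole sum has modulus at most $2\delta$ with probability at most $(2\delta)^{1/2}$. So the norm in (\ref{gp}) is at most $2\delta$ with probability at most $(8\delta)^{d/2}$.

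Rounding the coefficients to a grid of mesh at most $\delta/r$ that contains $\pm1$ changes the norm by at most $\delta$. There are $O(p^{2r}\delta^{-r})$ choices of pairs and grid coefficients. The failure probability is thus $O(\delta^{r^2/2-r})=o(1)$, which proves the claim. Fix such vectors. By (\ref{gp}), each $x_u\circ x_v$ has Euclidean distance at least $\delta$ from the span of any $r-1$ others from the same two modes.

\emph{Step 2: the law $P_1$.} Define $c_0,\dots,c_r$ by $\sum_jc_jx^j=\prod_{l=1}^r(1-x\varrho^{-l})$. Then $c_0=1$ and
\[
\sum_{j\ge1}|c_j|=\prod_{l=1}^r(1+\varrho^{-l})-1\le3/\varrho .
\]
Let
\[
G(x)=\sign(x)\sum_{j=0}^rc_j\varrho^{-j}\one\{\varrho^j\le|x|\le2\varrho^j\}.
\]
We have $|G|\le1$ and $\int x^lG(x)\,dx=0$ for $0\le l\le r$. For even $l$ this follows from symmetry. For odd $l$ the integral is a multiple of $\sum_jc_j\varrho^{jl}=0$.

Let $\phi$ be the standard normal density and $\xi\sim\mathcal N(0,1)$. For all real $c$ and all $s\ge\delta$, a Taylor expansion of $\phi$ to order $r$ gives, for large $p$,
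\begin{equation}\label{small}
\Big|\E\,G\Big(\frac{c+s\xi}{w}\Big)\Big|
=\frac ws\Big|\int G(x)\,\phi\Big(\frac{wx-c}{s}\Big)dx\Big|
\le C\Big(\frac w\delta\Big)^{r+2}\le p^{-2}.
\end{equation}

Draw independent $z_v\sim\mathcal N(0,\mathbb I_d)$, one for each index. For $e=\{i,j,t\}$ put
\[
V_e=z_i'(x_j\circ x_t)+z_j'(x_i\circ x_t)+z_t'(x_i\circ x_j),\qquad g_e=\gamma\,G(V_e/w).
\]
Under $P_1$, given $z=(z_v)$, the entries are independent signs with means $g_e$. The array $V$ is a sum of $3d=k$ arrays of rank one, so it belongs to $\cM(k,k)$.

\emph{Step 3: proof of part 1.} Let $\mathcal H$ be a nonempty set of cells. Choose a mode in which it uses the largest number $\nu$ of distinct indices, and condition on the $z_v$ of the other two modes. The expectation of $\prod_{e\in\mathcal H}g_e$ then factors over these $\nu$ indices.

Consider such an index $v$, lying in $n_v$ cells of $\mathcal H$. Suppose first that $n_v\le r$, and pick one of these cells. By Step 1, there is a unit vector that has inner product at least $\delta$ with the coefficient of $z_v$ in that cell and is orthogonal to its coefficients in the others. Integrating $z_v$ in this direction and using (\ref{small}) bounds the factor by $\gamma^{n_v}p^{-2}$. If $n_v>r$, the factor is at most $\gamma^{n_v}\le\gamma^{n_v/2}p^{-2}$, because $\gamma^{r/2}=p^{-2}$. Therefore
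\[
\Big|\E_{P_1}\prod_{e\in\mathcal H}X_e\Big|=\Big|\E\prod_{e\in\mathcal H}g_e\Big|
\le\gamma^{|\mathcal H|/2}p^{-2\nu}.
\]

A set with $l\le1/\delta$ cells and a given $\nu$ lies in a box of side $\nu\le l$. There are at most $p^{3\nu}\delta^{-3l}$ such sets. Thus, for large $p$,
\[
\sum_{1\le|\mathcal H|\le1/\delta}\Big(\E_{P_1}\prod_{e\in\mathcal H}X_e\Big)^2
\le\sum_{\nu\ge1}p^{-\nu}\sum_{l\ge1}\delta^l\le\frac1p .
\]
The products $\prod_{e\in\mathcal H}X_e$ are orthonormal under $P_0$. Expanding $f$ in them and applying the Cauchy--Schwarz inequality proves part 1.

\emph{Step 4: fitting the model under $P_1$.} Each $V_e$ is centered normal with variance between $\delta^2$ and $3d$. Since $w=o(\delta)$, its density is constant up to a factor $1+o(1)$ on the set where $g_e\ne0$, uniformly in $e$. Hence
\[
\mu:=\sum_e\E|g_e|\ge c\,n\gamma w=c\,p^{3-7/r}
\]
for some $c>0$, and $p^2=o(\mu)$. Moreover, the terms $j\ge1$ of $G$ contribute at most $4\mu/\varrho$ to $\mu$ for large $p$. On the support of the term $j=0$ we have $[V_e/w]=\sign(g_e)$. So
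\begin{equation}\label{approx}
\E\sum_e|g_e|\,\one\{[V_e/w]\ne\sign(g_e)\}\le4\mu/\varrho .
\end{equation}

The support of $G$ consists of $2r+2$ disjoint closed intervals. Some polynomial $\Pi$ of degree at most $2r+1$ therefore has the sign of $G$ and modulus at least one on that support. Then $[\Pi(V_e/w)]=\sign(g_e)$ whenever $g_e\ne0$. By the multinomial expansion, the array $\Pi(V/w)$ is a sum of at most $k^*$ arrays of rank one, so it belongs to $\cM(k^*,k^*)$.

\emph{Step 5: proof of part 2.} Put each cell in a set $\Omega$ independently with probability $1/2$. Replace the entries in $\Omega$ by fresh fair signs and run the estimator on the result. Using the original entries, compute $\mathcal T=\sum_{e\in\Omega}\hat Q_eX_e$, and reject $P_0$ if $\mathcal T>p^2$. Under $P_0$, $\mathcal T$ has mean zero and variance at most $p^3$, so the size is at most $1/p$.

Under $P_1$ and given $z$, the estimator receives independent signs with means $g_e/2$. Their loss functions are $\frac14|g_e|\one\{q\ne\sign(g_e)\}$. Put
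\[
W=\sum_e|g_e|\,\one\{\hat Q_e\ne\sign(g_e)\}.
\]
In case (a), (\ref{approx}) gives $\E W\le\{4\kappa/\varrho+o(1)\}\mu=\{1/160+o(1)\}\mu$. In case (b), the input satisfies (\ref{model}) with $\Theta=\Pi(V/w)$, so $\E W=o(\mu)$. In both cases $W\le\mu/8$ with probability at least $0.95-o(1)$.

The sum $\sum_{e\in\Omega}|g_e|$ has mean $\mu/2$. Its terms lie in $[0,1]$, and two terms are independent unless their cells share an index. Its variance is therefore at most $3p^2\mu=o(\mu^2)$. Given $z$, $\Omega$ and $\hat Q$, the statistic $\mathcal T$ has variance at most $p^3=o(\mu^2)$ and mean
\[
\sum_{e\in\Omega}\hat Q_eg_e\ge\sum_{e\in\Omega}|g_e|-2W .
\]
Thus $\mathcal T\ge\{1/4-o(1)\}\mu>p^2$ with probability at least $0.95-o(1)$. \qed

\end{document}
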